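# Exponential lower bounds for convex lift-and-project cuts in few linear forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give explicit infeasible 0-1 linear programs, with N variables and O(N³) constraints, on which every branch-and-cut proof has at least 2^{N^{1/300}} nodes even when nonlinear convex cuts are allowed. There are three restrictions: each cut depends on at most N^{1/300} linear forms, each cut comes from a disjunction with at most N^{1/300} convex terms, and branching is on variables. Coefficients are arbitrary reals, cuts may be reused, and no certificate of validity is required. The bound covers semidefinite cuts of order up to N^{1/600}. Without the first restriction, N convex quadratic lift-and-project cuts suffice.

## 1 Introduction

This paper studies how much nonlinear cuts can help in solving the mixed 0-1 semidefinite program (MSDP)

minimize cᵀx, subject to F₀ + ∑_{i=1}^N x_iF_i ⪰ 0, x_i ∈ {0, 1}, i = 1, …, p. (1)

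The hard instances constructed here have p = N and diagonal matrices F_i. The lower bound therefore holds already for pure 0-1 linear programs.

Balas, Ceria and Cornuéjols [3] generate linear cuts for a relaxation K from the set P_j(K) = conv(K ∩ {x : x_j ∈ {0, 1}}). Iyengar and Çezik [15] carried this method over to (1). They saw linear cuts stall on traveling salesman instances, and they named convex quadratic and other convex cuts as a further possibility. Nonlinear cuts have since been developed by many authors [1, 21, 26]. One curved cut enforces infinitely many linear inequalities, and all of them are available when the next cut is generated. It is natural to ask whether this can keep the total number of cuts polynomial.

For linear cuts the answer is no. Exponential lower bounds were proved by Pudlák [22] for Chvátal-Gomory cuts, by Dash [8, 9] for lift-and-project and split cuts, and by Filmus, Hrubeš and Lauria [11] for arbitrary sound inferences from a bounded number of inequalities. Gläser and Pfetsch [13] treat branching on general disjunctions. Sheshadri [25] recently treated linear cuts from the Lovász-Schrijver semidefinite lifting.

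The usual arguments rely on the fact that the sublevel sets of one linear form are nested. This fails for a convex set in two forms. Polyhedral approximation does not repair it, because the forms can encode x in binary, and exponentially many 0-1 points can then lie in convex position along the boundary of the cut.

We obtain the following results.

(a) We prove the lower bound stated in the abstract (Corollary 2). The cuts may be arbitrary closed convex sets in at most N^{1/300} linear forms, derived from disjunctions with at most N^{1/300} convex terms, and branching is on variables. The bound comes from a general construction that turns a 3-CNF formula of large resolution width into a hard program (Theorem 3).

(b) We show that a dense subset of a product set, projected additively to low dimension, contains a point that is deep in every direction (Theorem 2). The exponents in this statement are polynomial in the dimension. It takes the place of the nesting of sublevel sets and is the main new step.

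(c) We observe that some restriction on the number of forms is necessary. Without one, N convex quadratic cuts refute every infeasible pure 0-1 program (Theorem 1).

The closest earlier work is the lifting theorem of Garg, Göös, Kamath and Sokolov [12], together with its sunflower proof by Lovett et al. [18]. We use their instances, and Section 4.2 is a version of their argument for linear inequalities. Bounds for nonlinear constraints that can be evaluated with little communication appear in [12, 17, 25], but they do not cover forms with unrestricted coefficients. We know of no earlier superpolynomial bound, on linear programs of polynomial size, for reusable convex cuts in even two unrestricted forms.

Section 2 defines the cutting plane procedure, reduces branching to cutting and gives the upper bounds. Section 3 proves the geometric theorem. Section 4 proves the lower bound and discusses its scope.

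## 2 Convex cuts and disjunctive programming

From now on all N variables are binary. A *system* is a finite list of closed convex subsets of R^N, called constraints, which includes the bounds 0 ≤ x_j ≤ 1. The inequalities of a linear program are listed separately. We write K for the intersection of the current constraints.

A set C is *convex in s forms* if

C = {x ∈ R^N : Lx ∈ C₀}

for a linear map L : R^N → R^s and a closed convex set C₀, possibly empty. A linear matrix inequality of order r is convex in r(r + 1)/2 forms. A convex quadratic inequality whose Hessian has rank r is convex in r + 1 forms.

### 2.1 A cutting plane procedure

**Step 1.** If K = ∅, stop.

**Step 2.** Select at most s of the current constraints. Choose at most s closed convex sets D_i whose union contains every 0-1 point that satisfies the selected constraints.

**Step 3.** Choose a set C, convex in s forms, that contains K ∩ D_i for every i. Add C to the system and return to Step 1.

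We call C an *s-cut*. A run that stops is an *s-refutation*, and its length is the number of cuts. Step 3 uses the whole relaxation K, including all earlier cuts.

With no selected constraints and the two sets {x_j = 0} and {x_j = 1}, we obtain every cut in s forms that is valid for P_j(K). Split disjunctions are covered in the same way. With D₁ = C, we obtain every cut in s forms that is valid for the 0-1 solutions of s current constraints. Some disjunctions with many more than s terms are covered as well.

**Lemma 1** *Let Π be an integer t × N matrix. Suppose that C is convex in r forms and contains {x ∈ K : Πx ∈ Z^t}. If r + t ≤ s, then C can be added with two s-cuts.*

**Proof:** Let L be the map that defines C. First add

C′ = {x : (Lx, Πx) = (Lx′, Πx′) for some x′ ∈ K}.

This set contains K, and it is convex in s forms because K is compact. If x ∈ C′ is a 0-1 point, then Πx′ is integral. Hence x′ ∈ C, and so x ∈ C. Now select C′ and take D₁ = C. ∎

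In particular, Lemma 1 covers cuts from the Sherali-Adams and semidefinite liftings with respect to t variables, as used in [15]. The projections of these liftings contain every point of K at which those t variables are binary.

### 2.2 Branching

In a *branch-and-cut proof with s-cuts*, each internal node of a rooted tree either adds an s-cut to its own system or branches on x_j = 0 and x_j = 1. The relaxation at every leaf is empty. The next lemma adapts an argument of Dash [8]; see also [4].

**Lemma 2** *For s ≥ 2, a branch-and-cut proof with s-cuts and T nodes gives an (s + 1)-refutation of length at most T.*

**Proof:** For a node ν, let δ_ν be the sum of x_j over the variables fixed to 0 and of 1 − x_j over those fixed to 1. We traverse the tree depth first and build one system, with relaxation K′. Each cut C made at ν will be replaced by a cut C′ such that

C′ ∩ {δ_ν = 0} ⊆ C. (2)

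By induction, K′ ∩ {δ_ν = 0} is then contained in the relaxation at ν.

Suppose that C is defined by L and derived from the sets D_i. Select the same constraints, replacing cuts by their new versions and omitting branching equations. The 0-1 points that satisfy them are covered by {δ_ν ≥ 1} and the sets D_i ∩ {δ_ν = 0}. Let Q be the convex hull of the intersections of K′ with these sets. Put

C′ = {x : (Lx, δ_ν(x)) = (Lx′, δ_ν(x′)) for some x′ ∈ Q}.

This is an (s + 1)-cut. Since δ_ν ≥ 0 on K′, a point of Q with δ_ν = 0 is a convex combination of points of the sets K′ ∩ D_i ∩ {δ_ν = 0}. These points lie in C, which proves (2).

We also maintain that K′ ∩ {δ_ν = 0} is empty once the subtree of ν has been traversed. This is immediate at leaves and at cutting nodes. At a node that branches on x_j, we add δ_ν ≥ 1 after treating both children. It is a cut from the three sets {δ_ν ≥ 1}, {δ_ν = 0, x_j = 0} and {δ_ν = 0, x_j = 1}. At the root δ_ν is identically zero, so K′ ends up empty. ∎

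### 2.3 Upper bounds

The following observations use the penalty function of Raghavachari [24] and the spheres of Behrend [5].

**Theorem 1** *Consider a system with no 0-1 solution.*

*(a) It can be refuted with N convex quadratic cuts, each valid for some P_j(K).*

*(b) If it has m constraints and s ≥ 2, it has an s-refutation of length at most m·s·4^{⌈N/s⌉}.*

**Proof:** (a) By compactness, ∑_i x_i(1 − x_i) ≥ ε on K for some ε > 0. For j = 1, …, N, the inequality ∑_{i>j} x_i(1 − x_i) ≥ ε follows from its predecessor when x_j ∈ {0, 1}. The last of these reads 0 ≥ ε.

(b) Let Lx list s integers whose binary digits are the coordinates of x, with at most ⌈N/s⌉ digits each. Start with U = {0, 1}^N, and go through the values r of ‖Lx‖² in decreasing order. For each original constraint in turn, remove from U the points with ‖Lx‖² = r that violate it, and add the cut Lx ∈ conv L(U).

Points of a sphere are extreme in its ball, so the 0-1 points of this cut are exactly U. Each cut is therefore valid for the 0-1 solutions of the preceding cut and one original constraint. At the end U is empty. ∎

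Part (a) gives no efficient algorithm, because the validity of the first inequality is as hard to check as the original problem.

## 3 Projections of dense sets

Throughout the rest of the paper, s is an integer larger than a suitable absolute constant. Logarithms are to base 2, and O(·) hides absolute constants. We write μ for the uniform probability measure on the product set under discussion.

A *term* is a partial map τ from [n] to [q], regarded as a set of pairs. For Z ⊆ [q]^n, let Z_τ = {α ∈ Z : τ ⊆ α}. A nonempty set Z is *ρ-spread off τ* if Z = Z_τ and

|Z_σ| ≤ ρ^{−|σ|}|Z|

for every term σ whose domain is disjoint from that of τ. Two standard facts follow directly from this definition.

**Lemma 3** *(a) Let U = U_κ be nonempty. Among terms with domain disjoint from that of κ, let σ maximize ρ^{|σ|}|U_σ|. Then U_σ is ρ-spread off κ ∪ σ, and ρ^{|σ|}|U_σ| ≥ |U|.*

*(b) If Z is ρ-spread off τ and 0 < θ ≤ 1, then every subset of Z of size at least θ|Z| is θρ-spread off τ.*

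A map A : [q]^n → R^s is *additive* if A(α) = ∑_i A_i(α_i). For I ⊆ [n], we write A_I for the sum over i ∈ I.

**Theorem 2** *Suppose that ρ ≥ 1, q ≥ 2^{11}ρn and nq ≤ 2^s. Let A : [q]^n → R^s be additive, and let X ⊆ [q]^n have μ(X) ≥ 2^{−s}. Then some α ∈ X has the following property. For every v ∈ R^s there are a term τ ⊆ α and a set Z ⊆ X such that*

*(i) |τ| ≤ s^{14}, μ(Z) ≥ 2^{−s^{14}}, and Z is ρ-spread off τ;*

*(ii) vᵀA(α′) ≥ vᵀA(α) for at least |Z|/128 of the points α′ ∈ Z.*

**Corollary 1** *Suppose that 2^{11}D² ≤ 2^s. Let B : R^D → R^s be linear, and let Y ⊆ {0, 1}^D have μ(Y) ≥ 2^{−s}. Then some β ∈ Y satisfies*

μ{β′ ∈ Y : vᵀBβ′ ≥ vᵀBβ} ≥ 2^{−s^{14}−7} *for all v ∈ R^s.*

**Proof:** Take n = D, q = 2^{11}D and ρ = 1. Reduction modulo 2 maps [q]^n to {0, 1}^D and preserves measure. Apply Theorem 2 to the preimage of Y. ∎

**Remark 1** If also s^{14} + 7 < D, it follows that B cannot map Y injectively to the vertices of a polytope. Convex position in planar Minkowski sums is studied in [10].

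The proof of Theorem 2 has three parts. We first partition blocks of coordinates at many successive scales. For a fixed direction, a random point has, at most scales, many other parts well above its own. We then use independence to show that, for a typical point, no direction violates this in many blocks at once. Finally, if X avoided the higher parts at many scales, its density would grow beyond one.

### 3.1 Random partitions

Set

k = s(s + 1), M = 2^{12s³}, R = 5s³.

An *open simplex* is the set of convex combinations, with strictly positive weights, of a list of s + 1 points in R^s. We call these points its vertices, and they may be repeated or affinely dependent. An affine function *crosses* an open simplex if its sign (+, 0 or −) is not constant there.

Given affine functions h₁, …, h_m and a full-dimensional closed simplex Δ, append the s + 1 functions that define the facets of Δ. An *address* consists of s + 1 tuples, each of s indices into this list. If the functions in each tuple have a unique common zero, the address *names* the open simplex with these zeros as vertices. There are (m + s + 1)^k addresses, and each mentions at most k functions.

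**Lemma 4** *Every a ∈ Δ lies in a named open simplex that is crossed by none of h₁, …, h_m.*

**Proof:** Intersect Δ with h_i ≥ 0, h_i = 0 or h_i ≤ 0, according to the sign of h_i(a). By Carathéodory's theorem, a is a strictly positive convex combination of at most s + 1 vertices of the resulting polytope. Each of these vertices is the unique common zero of s listed functions. At every strictly positive convex combination of them, h_i has the sign of h_i(a). ∎

The next lemma is a weak form of the simplicial partition theorem [19], proved by the sampling method of Clarkson [7]. We include the proof because the dependence on the dimension matters.

**Lemma 5** *Let A map a nonempty finite set c to R^s, and let H be a finite set of affine functions. There is a random partition of c into at most M parts, each part P equipped with an open simplex containing A(P), with the following property. For every h ∈ H, the expected fraction of c in parts whose simplices are crossed by h is at most 2^{−4s}.*

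**Proof:** Let ε = 2^{−4s}. The vector of crossed fractions, indexed by H, takes only finitely many values. By the minimax theorem, it suffices to find, for each distribution on H, one partition whose average crossed fraction is at most ε.

Take Δ ⊇ A(c), and draw m = 2^{5s} functions independently from the distribution. There are at most M addresses. Fix one, and condition on the functions it mentions. If it names a simplex that is crossed with probability greater than ε, then the probability that no other sample crosses it is at most (1 − ε)^{m−k} < 1/M.

Hence, for some sample, every named simplex that the sample does not cross is crossed with probability at most ε. Assign each point of c to one such simplex, using Lemma 4. ∎

We also need a counting argument attributed to Goemans in [23]. It appears in essentially this form as Lemma 3.3 of [25].

**Lemma 6** *The positive values of an affine function on {0, 1}^D meet at most 8(D + 1)² of the intervals [2^j, 2^{j+1}), j ∈ Z.*

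**Proof:** Choose one value from each occupied interval with j even, say t values in all. Each is more than twice the preceding one, so their subset sums are distinct. A subset sum is determined by the number of points used and by their vector sum. Thus 2^t ≤ (t + 1)^{D+1}, which gives t ≤ 4(D + 1)². The same holds for j odd. ∎

Fix a direction v. For a part P, let lo(P) and hi(P) be the minimum and maximum of vᵀa over the vertices a of its simplex. We say that P′ is *above* P if

lo(P′) ≥ hi(P) + R(hi(P) − lo(P)). (3)

A part with lo(P) = hi(P) is above itself. We call P *useful for v* if the parts above it contain at least |c|/64 points.

**Lemma 7** *Let A be as in Theorem 2, let V ⊆ R^s be finite, and let c ⊆ [q]^I be nonempty. There is a random partition of c into at most M parts, with simplices for the map A_I, such that the following holds for every v ∈ V. An independent uniform point of c lies in a part that is not useful for v with probability at most 1/16.*

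**Proof:** For v ∈ V put f = vᵀA_I. Let θ be the largest number such that f ≥ θ on at least |c|/32 points of c. Then f > θ on fewer than |c|/32 points.

Let λ = 1 + 1/R. As *thresholds* for v, take θ and the numbers θ − λ^j and θ − λ^{j+1} for every band [λ^j, λ^{j+1}) that contains a value of θ − f. The function θ − f is affine in at most nq indicator variables, and a dyadic interval meets at most R + 1 bands. By Lemma 6, there are at most 2^{3s} thresholds for v.

Apply Lemma 5 to all the functions a ↦ vᵀa − t, where v ∈ V and t is a threshold for v. Fix v, and call a part crossed if one of the functions for v crosses its simplex. The expected crossed fraction is at most 2^{−s}. It exceeds 1/64 with probability at most 64·2^{−s}.

Suppose that it does not exceed 1/64. An uncrossed part that contains a point with f ≥ θ has lo ≥ θ. Parts with lo ≥ θ therefore contain at least |c|/64 points.

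Now let P be an uncrossed part that contains a point with f ≤ θ. If f = θ at this point, then lo(P) = hi(P) = θ. Otherwise, for some j,

θ − λ^{j+1} ≤ lo(P) ≤ hi(P) ≤ θ − λ^j.

In both cases the right side of (3) is at most θ, so P is useful. The probability in the lemma is thus at most 1/32 + 65·2^{−s} ≤ 1/16. ∎

### 3.2 Trees of cells

The conclusion of Theorem 2 depends on v only through the weak order that vᵀA induces on [q]^n. Fix a finite set V with one representative for each such order.

Split [n] into two intervals of nearly equal length, and continue down to singletons. Call all the resulting intervals, including [n], *blocks*. There are fewer than 2n of them. Set

J = s⁶, η = 2^{−3s}.

Independently for each block I, we build a random tree of depth J. Its nodes are *cells* c ⊆ [q]^I. Each cell is (q/2)-spread off a term κ(c), called its *core*. The root is [q]^I, with empty core. A cell c at depth less than J is subdivided as follows.

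**Step 1.** Draw a fresh partition of c from Lemma 7.

**Step 2.** In each part, let U be the set of points not yet assigned to a child. While |U| ≥ η|c|/M, apply Lemma 3(a) with parameter q/2, and make U_σ a child of c with core κ(c) ∪ σ.

**Step 3.** Discard the remaining points.

Step 2 is the density-restoring partition of [14]. At most a fraction Jη of [q]^I is discarded in the whole tree.

From a cell to a child, the quantity (q/2)^{|κ(c)|}|c| is multiplied by at least η/M. Since μ(c) ≤ q^{−|κ(c)|}, every cell satisfies

|κ(c)| ≤ J log(M/η) = O(s⁹), μ(c) ≥ (η/M)^J q^{−|κ(c)|} ≥ 2^{−O(s^{10})}. (4)

A point of [q]^I that is never discarded lies in J successive parts and in one final cell. We say that v is *exceptional* for this point if more than half of these parts are not useful for v. No direction is exceptional for a discarded point.

Call α ∈ [q]^n *regular* if none of its restrictions α_I to a block is discarded, and no v ∈ V is exceptional for its restrictions to k + 1 pairwise disjoint blocks.

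**Lemma 8** *The trees can be chosen so that the points that are not regular have measure at most 2^{−s−1}.*

**Proof:** Let α be uniform and independent of the trees. Some restriction of α is discarded with probability at most 2nJη ≤ 2^{−s−2}.

Fix I and v ∈ V. Given the partitions and cells on its path down to a cell c, the point α_I is uniform in c, and the partition of c is fresh. Lemma 7 and a union bound over sets of depths give

Pr[v is exceptional for α_I] ≤ 2^J·16^{−J/2} = 2^{−J}. (5)

Condition (3) says that

vᵀ(a′ − (R + 1)a + Ra″) ≥ 0

for all vertices a′ of the simplex of P′ and all vertices a, a″ of the simplex of P. So, given α_I and its tree, whether v is exceptional is determined by the signs of at most JM(s + 1)³ linear functions of v. Write them in a list of exactly this length, padded with zero functions.

Fix k + 1 disjoint blocks. Concatenate their lists, and fix a simplex Δ ⊇ V. Suppose that some v ∈ V is exceptional in all these blocks. By Lemma 4, v lies in a named open simplex on which all the signs are constant. The first element v* of V in that simplex, in a fixed ordering of V, is then also exceptional in all the blocks.

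Now fix an address. The direction v*, when it exists, depends only on the at most k functions that the address mentions. One of the k + 1 blocks supplies none of them, so its tree and its coordinates are independent of v*. By (5), v* is exceptional in that block with probability at most 2^{−J}.

Summing over choices of blocks and addresses gives at most

(2n)^{k+1}·((k + 1)JM(s + 1)³ + s + 1)^k·2^{−J} ≤ 2^{O(s⁵)−s⁶} ≤ 2^{−s−2}.

The lemma follows by averaging over the trees. ∎

### 3.3 Proof of Theorem 2

If n ≤ k, take any α ∈ X, with τ = α and Z = {α}. So assume that n > k, and fix trees as in Lemma 8. Suppose that the theorem fails. Then each α ∈ X has a direction v_α ∈ V for which no term and set satisfy (i) and (ii).

**Choice of a block.** For a regular α ∈ X, descend through the blocks, starting at [n].

- If v_α is not exceptional for α_I, keep I and do not split it.
- If v_α is exceptional and |I| > 1, split I.
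- If v_α is exceptional and |I| = 1, set this coordinate aside.

At most k blocks at each depth are exceptional. Hence at most 1 + 2k⌈log n⌉ ≤ R blocks are kept. At most k coordinates are set aside, so at least one block is kept.

The *width* of a kept block I is the maximum minus the minimum of v_αᵀA_I on the final cell of α_I. Let G be a kept block of largest width.

The regular points of X have measure at least 2^{−s−1}, and there are 2^{O(s⁴)} possibilities for the kept blocks and G. So there is a set X₁ ⊆ X of regular points, with μ(X₁) ≥ 2^{−O(s⁴)}, on which these choices agree.

Next fix the values of the coordinates set aside, and fix one final cell in each kept block other than G. This defines a product set E on the coordinates outside G. The sets [q]^G × E are disjoint and cover X₁. We can therefore choose E so that X₁ has density at least 2^{−O(s⁴)} in [q]^G × E.

For a cell c of G, let κ*(c) be the union of κ(c), the cores of the fixed cells, and the fixed values. Then c × E is (q/2)-spread off κ*(c). By (4),

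|κ*(c)| = O(s^{12}), μ(c × E) ≥ 2^{−O(s^{13})}. (6)

**The potential.** We walk down the tree of G. At a cell c we keep a nonempty set Z ⊆ X₁ ∩ (c × E) and a term τ. Every member of Z extends τ, and the domain of τ is disjoint from that of κ*(c). Put

Φ = ρ^{|τ|}|Z| / (|c||E|).

Since c × E is spread,

Φ ≤ (2ρ/q)^{|τ|} ≤ 2^{−|τ|} ≤ 1. (7)

We start at the root, with τ empty and Z = X₁ ∩ (c × E). Initially Φ ≥ 2^{−O(s⁴)}.

At each cell we first apply Lemma 3(a), enlarging τ and shrinking Z, so that Z is ρ-spread off τ ∪ κ*(c). This does not decrease Φ. We then move to a child, chosen below so that Φ drops by at most a factor 2.

Consequently Φ ≥ 2^{−O(s⁶)} at every cell we reach, and (7) gives |τ| = O(s⁶). Also μ(Z) = Φρ^{−|τ|}μ(c × E). Together with (6), this shows that the term τ ∪ κ*(c) and the set Z satisfy (i). This term is contained in every α ∈ Z.

**Passing to a child.** For a child c′ put

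Z′ = Z ∩ (c′ × E), σ(c′) = τ ∩ κ(c′), wt(c′) = ρ^{|σ(c′)|}|c′|/|c|.

If Z′ is nonempty, we may move to c′ with the set Z′ and the term τ ∖ σ(c′). This multiplies Φ by

(|Z′|/|Z|) / wt(c′). (8)

The sets Z′ partition Z, because regular points are not discarded.

For a nonempty σ ⊆ τ, the children with σ(c′) = σ are disjoint subsets of c_σ. Their total weight is therefore at most (2ρ/q)^{|σ|}. Summing over σ gives at most

(1 + 2ρ/q)^n − 1 ≤ 4ρn/q ≤ 1/512.

So the total weight of any family of children exceeds its fraction of c by at most 1/512. There are two cases.

*Case 1: for some α ∈ Z, the part P of c that contains α_G is useful for v_α.* Let α′ ∈ Z be such that α′_G lies in a part above P. By (3),

v_αᵀA_G(α′_G) − v_αᵀA_G(α_G) ≥ R(hi(P) − lo(P)).

The final cell of α_G lies in P, so the right side is at least R times the width of G for α. In each other kept block, α and α′ lie in the same final cell. The loss in that block is at most its width, which is at most the width of G. The two points agree on the coordinates set aside. Hence v_αᵀA(α′) ≥ v_αᵀA(α).

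Since (ii) fails for α, there are fewer than |Z|/128 such points α′. The children outside the parts above P therefore carry at least 508/512 of Z. Their total weight is at most 63/64 + 1/512 = 505/512. By (8), one of them multiplies Φ by at least 508/505, and we move to it.

*Case 2: there is no such α.* All children together have weight at most 513/512. We move to one that multiplies Φ by at least 512/513.

**Conclusion.** At depth J, take any α ∈ Z. This point belonged to Z throughout the walk, and v_α is not exceptional for α_G. So Case 1 occurred at least J/2 times. Since (508/505)(512/513) > 1 and J = s⁶, the final potential is at least 2^{Ω(s⁶)−O(s⁴)} > 1. This contradicts (7). ∎

## 4 Lower bound for the cutting plane procedure

Let φ be an unsatisfiable 3-CNF formula in variables z₁, …, z_n. Introduce binary variables x_{ia} and y_{ia} for i ∈ [n] and a ∈ [q], so that N = 2nq. For each i, the x variables select one entry y_{ia} to serve as z_i. The constraints are the bounds and

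∑_a x_{ia} = 1, i ∈ [n],

∑_{j=1}^r (1 − x_{i_j a_j}) + ∑_{j=1}^r ỹ_{i_j a_j} ≥ 1. (9)

The second line is imposed for every clause, with variables z_{i₁}, …, z_{i_r}, and for every (a₁, …, a_r) ∈ [q]^r. In it, ỹ stands for y at a positive literal and for 1 − y at a negative literal. The program has no 0-1 solution, since the selected entries would satisfy φ.

The *width* of a resolution derivation is the largest number of literals in one of its clauses.

**Theorem 3** *Let s be a sufficiently large integer. Suppose that the unsatisfiable 3-CNF formula φ has no resolution refutation of width at most s^{17}. Take q = n^{16}, and suppose that N ≤ 2^s. Then every s-refutation of (9) has length greater than 2^{s−2}.*

**Corollary 2** *For infinitely many N there is an explicit infeasible 0-1 linear program, with N variables and O(N³) constraints, for which every branch-and-cut proof with variable branching and ⌊N^{1/300}⌋-cuts has at least 2^{N^{1/300}} nodes.*

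**Proof:** Tseitin formulas with odd charge on explicit cubic expanders are unsatisfiable 3-CNF formulas whose resolution refutations need width Ω(n) [6]. Here N = 2n^{17}, so Theorem 3 applies with s = Θ(N^{1/289}). The program has O(nq³) = O(N³) constraints. Now use Lemma 2. ∎

The rest of the proof assumes the hypotheses of Theorem 3. Set

w = s^{17}, W = 2s^{15}.

Since φ has a refutation of width at most n, we have n > w. Thus

q ≥ n²s^{238}. (10)

Also, there are at most (nq + 1)^b ≤ 2^{sb} terms of size at most b.

### 4.1 Rows and columns

A *row* is a point α ∈ [q]^n, and it determines x. A *column* is a point β ∈ {0, 1}^{nq}, and it gives y. We identify the pair (α, β) with the resulting 0-1 point.

Following [2], call an assignment to at most w of the z_i *consistent* if it falsifies no clause derivable from φ in width at most w. The empty assignment is consistent, and so is every restriction of a consistent assignment.

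A consistent assignment extends to a consistent assignment on any larger set of at most w variables. Indeed, if both values of a new variable falsified derivable clauses, the original assignment would falsify their resolvent.

A column β *admits* a term τ if the assignment z_i = β_{i,τ(i)}, for i in the domain of τ, is consistent. A column that admits τ admits all its subterms.

Let X be a set of rows and Y a set of columns. A set C ⊆ R^N is *b-covered on X × Y* if every α ∈ X contains a term τ with |τ| ≤ b such that

(α, β) ∈ C for all β ∈ Y that admit τ.

Every constraint of (9) is 3-covered on all rows and columns. For a clause inequality, take the restriction of α to the variables of the clause. The other constraints hold at every pair.

**Lemma 9** *Let Z be ρ-spread off τ, where ρ ≥ 2n. For each α ∈ Z, let σ(α) ⊆ α be a term with |σ(α) ∪ τ| ≤ w. The columns that admit τ but none of the terms σ(α) have measure at most exp(−ρ/(8n)).*

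**Proof:** Condition on the entries read by τ, and assume that they are consistent. For each α, extend this assignment consistently to the domain of σ(α) ∪ τ. Extend it further, arbitrarily, to an assignment z^α of all n variables. It is enough that, for some α ∈ Z,

β_{i,α_i} = z^α_i for all i outside the domain of τ.

This event is a disjunction of conjunctions, each with n′ = n − |τ| ≥ 1 literals.

Replace the two complementary literals of each entry by two independent fair bits, one entry at a time. No conjunction uses both literals. So, given everything else, the event is either certain or a disjunction of some of these two literals. The replacement therefore does not increase its probability.

We now apply Janson's inequality [16, Theorem 2.14]. It bounds the probability that no conjunction holds by exp(−m²/(2Δ)). Here m = |Z|2^{−n′} is the expected number of conjunctions that hold. The quantity Δ is the sum of the joint probabilities over ordered pairs of conjunctions that share a bit, equal pairs included.

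Two conjunctions can share a bit only at a coordinate where their rows agree. Since Z is spread,

Δ ≤ m²((1 + 2/ρ)^n − 1) ≤ 4nm²/ρ.

The lemma follows. ∎

### 4.2 Linear inequalities

**Lemma 10** *Suppose that all current constraints are W-covered on X × Y, and let the affine function ℓ be positive on K. Then {ℓ ≥ 0} is W-covered after deleting rows of measure at most 2^{−s^{15}} and columns of measure at most 2^{−s^{230}}.*

**Proof:** We first show that a 2W-covered affine inequality becomes W-covered after small deletions. Write the inequality as f(α) + g(β) ≥ 0.

For each term τ with |τ| ≤ W, consider the subsets of X that are (q/2)-spread off τ. If there are any, let Z(τ) be one on which the maximum of f is least. Keep a row α if, for some such τ ⊆ α, we have f ≤ f(α) on Z(τ).

The other rows have measure less than 2^{−W}. Otherwise Lemma 3(a) finds among them a set that is (q/2)-spread off some τ, where

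2^{−W}q^n ≤ (q/2)^{|τ|}q^{n−|τ|}.

Then |τ| ≤ W, and the member of this set with the largest f would have been kept.

Apply Lemma 9 to each Z(τ), with the covering terms of its rows. Delete the columns that the lemma bounds, whose total measure is at most 2^{sW}exp(−q/(16n)). Let α be kept because of τ, and let β be a remaining column that admits τ. Then β admits the covering term of some α′ ∈ Z(τ), and

f(α) + g(β) ≥ f(α′) + g(β) ≥ 0.

So the inequality is now W-covered.

We return to ℓ. Each current constraint is an intersection of affine inequalities, and each of these is W-covered. By compactness, finitely many of them, together with the bounds, imply ℓ > 0. By the theorems of Farkas and Carathéodory, ℓ is a nonnegative combination of at most N + 1 of these inequalities and bounds. Because the bounds are present, this holds also when K is empty.

Add the summands one at a time. The sum of two W-covered inequalities is 2W-covered, and the first part of the proof makes it W-covered again. In total we delete rows of measure at most N·2^{−W} and columns of measure at most N·2^{sW}exp(−q/(16n)). By (10), both are within the stated bounds. ∎

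### 4.3 Convex cuts

**Lemma 11** *Suppose that all current constraints are W-covered on X × Y, and let C be an s-cut. Then C is W-covered after deleting rows and columns of measure at most 2^{−s} each.*

**Proof:** Let C be defined by L and C₀. Write L(α, β) = A(α) + Bβ, with A additive and B linear. Put ρ = q/(2^{11}n).

For a term τ with |τ| ≤ s^{14}, consider all sets Z ⊆ X such that

Z is (ρ/128)-spread off τ and μ(Z) ≥ 2^{−s^{14}−7}. (11)

By the centerpoint theorem [20], each such Z has a point a ∈ conv A(Z) such that every closed halfspace containing a contains A(α) for at least |Z|/(s + 1) rows α ∈ Z. Choose one such point for each Z, and let Γ_τ be the finite set of chosen points. Define

X* = {α ∈ X : A(α) ∉ conv(⋃_{τ⊆α} Γ_τ)},

Y*_τ = {β ∈ Y : β admits τ, and a + Bβ ∉ C₀ for some a ∈ Γ_τ}.

We delete X* and all the sets Y*_τ.

For a remaining row α, Carathéodory's theorem writes A(α) as a convex combination of at most s + 1 points a_i ∈ Γ_{τ_i}, with τ_i ⊆ α. The union of the τ_i has size at most W. If a remaining column β admits this union, then a_i + Bβ ∈ C₀ for every i. By convexity, A(α) + Bβ ∈ C₀. Thus C is W-covered, and it remains to bound the deleted sets.

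**The rows.** Suppose that μ(X*) ≥ 2^{−s}. Apply Theorem 2 to X*, and let α ∈ X* be the point it gives. For each v, the rows counted in (ii) form a set that satisfies (11) for some τ ⊆ α, by Lemma 3(b). The chosen point a ∈ Γ_τ of this set has vᵀa ≥ vᵀA(α).

So the finite set ⋃_{τ⊆α} Γ_τ is nonempty, and no direction strictly separates A(α) from it. This contradicts α ∈ X*.

**The columns.** There are at most 2^{s^{15}} terms to consider. It therefore suffices to show that μ(Y*_τ) < 2^{−s^{16}} for each τ. Suppose that this fails. Apply Corollary 1 to Y*_τ, with s^{16} in place of s and with B padded by zero rows. Let β* be the column it gives.

There is a set Z satisfying (11) whose chosen point a has a + Bβ* ∉ C₀. Choose v and γ with

vᵀu < γ for all u ∈ C₀, γ < vᵀ(a + Bβ*).

If C₀ is empty, take v = 0 and γ = −1. Put

Z′ = {α ∈ Z : vᵀA(α) ≥ vᵀa}, Y′ = {β ∈ Y*_τ : vᵀBβ ≥ vᵀBβ*}.

Then

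|Z′| ≥ |Z|/(s + 1), μ(Y′) ≥ 2^{−s^{224}−7}. (12)

The affine function ℓ = γ − vᵀL is positive on C and negative on all of Z′ × Y′. We obtain a contradiction by finding a pair in Z′ × Y′ at which ℓ is positive.

Let the D_i be the sets from which C was derived. Since K ∩ D_i ⊆ C, the compact convex set K is disjoint from the closed convex set D_i ∩ {ℓ ≤ 0}. Choose an affine function ℓ_i that is positive on the first set and negative on the second. A constant will do if either set is empty.

A 0-1 point that satisfies the constraints selected in Step 2 lies in some D_i. If it also satisfies ℓ_i ≥ 0 for all i, then ℓ > 0 at this point.

Apply Lemma 10 to each ℓ_i. These deletions are made only for the present argument. They remove rows of measure at most s·2^{−s^{15}}, so at least half of Z′ survives. By Lemma 3(b), the surviving set Z″ is ρ″-spread off τ, where

ρ″ = ρ/(256(s + 1)).

By (10), ρ″/(8n) ≥ s^{236}.

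For α ∈ Z″, let σ(α) be the union of its covering terms for the selected constraints and for the inequalities ℓ_i ≥ 0. Then

|σ(α) ∪ τ| ≤ 2sW + s^{14} ≤ w.

The columns deleted in Lemma 10, together with those bounded in Lemma 9 for Z″, have measure at most s·2^{−s^{230}} + exp(−s^{236}). By (12), some β ∈ Y′ is not among them.

This column admits τ, so it admits σ(α) for some α ∈ Z″. The point (α, β) then satisfies the selected constraints and all the inequalities ℓ_i ≥ 0. Hence ℓ(α, β) > 0, which is the desired contradiction. ∎

**Proof of Theorem 3:** Suppose that an s-refutation has length at most 2^{s−2}. Start with all rows and columns, and apply Lemma 11 to each cut. At the end, all constraints are W-covered on a set X × Y with μ(X), μ(Y) ≥ 3/4.

Now K is empty, so Lemma 10 applies to ℓ = −1. It shows that the empty set is W-covered on a set X′ × Y′ with μ(X′), μ(Y′) ≥ 1/2. Thus no column of Y′ admits the covering term of any row of X′.

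However, X′ is (q/2)-spread off the empty term, which every column admits. Lemma 9 gives μ(Y′) ≤ exp(−q/(16n)) < 1/2, a contradiction. ∎

### 4.4 Comments on the lower bound

The result also applies to feasible problems. Add a binary variable x₀ to the left side of every clause inequality in (9), and minimize x₀. The optimal value is 1. Restricting all constraints, disjunctions and cuts to x₀ = 0 turns a run on this problem into a run on (9). Under the hypotheses of Theorem 3, the relaxation bound therefore stays at 0 for the first 2^{s−2} cuts.

The exponent 1/300 has not been optimized. Theorem 1(b) gives refutations of polynomial length once s is of order N/log N. We do not know where between these two ranges the transition occurs.

Some methods are outside the scope of the proof. General disjunctions may be used to generate cuts, but branching must be on variables. Semidefinite liftings are covered only with respect to as many variables as Lemma 1 permits. Corollary 2 therefore does not imply the bounds of [13] or [25], which concern linear inequalities under other rules. Finally, the hard instances are the programs (9), and we make no claim about the max-cut and traveling salesman formulations of [15].
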